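# On the Existence of General Control Lyapunov Functions for Homogeneous Bilinear Koopman Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilinear Koopman models are often stabilized through a control Lyapunov function (CLF) on the lifted space. A quadratic CLF is known to force stabilizability by a constant input when the input is scalar or a semidefinite relaxation is exact. We show that, for Koopman models, the restriction reaches far beyond quadratic functions and holds for any number of inputs. We consider smooth control-affine plants with a convex input set and vector fields vanishing at the origin. The dictionary must have full rank at the origin and span one positive definite function with a nondegenerate minimum. If the model has a local CLF that is continuously differentiable or convex, and that tolerates the model error on nonnegative combinations of lifted states, then one constant input exponentially stabilizes the plant. The conclusion holds locally, and on any compact forward invariant set on which these hypotheses are met. Conversely, every plant stabilized in this way has such a model with a quadratic CLF. For analytic invariant dictionaries of the above type, and for Carleman truncations of order at least two, no error tolerance is needed: a CLF exists exactly when a quadratic one does, and exactly when a constant input stabilizes the model.

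## I. Introduction

Koopman operator methods replace a nonlinear control-affine plant by a bilinear model for a vector of observables. The model can be learned from data, and error bounds allow controllers designed for it to be transferred to the plant [2], [3]. A common design route is to find a control Lyapunov function (CLF) for the model, usually a quadratic one [4], [5].

Hanna, Hoischen, Hirche and Lederer [1] asked when this can succeed. They proved that a homogeneous bilinear system with a quadratic CLF is stabilizable by a constant input, provided that an associated semidefinite relaxation is exact. They established exactness for one input and observed it numerically for large random systems with several inputs. Two questions remain. Does the conclusion hold for actual multi-input Koopman models without the exactness hypothesis? And does a richer class of CLFs remove the restriction?

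Other known limitations concern the existence of finite-dimensional embeddings and the loss of controllability in linear lifted models [6]–[9]. The result closest to ours comes from positive systems. Blanchini, Colaneri and Valcher [10] showed that a positive switched linear system has a smooth, positively homogeneous, copositive CLF exactly when a convex combination of its matrices is Hurwitz. Their theorem concerns exact linear dynamics on the orthant and a homogeneous CLF. A learned Koopman model need not preserve any cone, and its stability alone says nothing about the plant.

We answer both questions for dictionaries that have full rank at the origin and span a nondegenerate positive definite function, such as $\|x\|^2$. Suppose that a local CLF, of any shape, tolerates the model error on nonnegative combinations of lifted states. Then a constant input exponentially stabilizes the nonlinear plant itself (Theorem 1). A surplus margin $\gamma$ gives a decay rate above $\gamma/2$, and the factor $1/2$ is optimal. For exact analytic models and Carleman models the error vanishes, so general CLFs exist only when quadratic ones do (Corollary 1). A converse (Theorem 2) identifies the plants that can be certified in this way as precisely those that need no feedback.

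The reason is that a nonnegative combination of lifted states describes an ensemble of copies of the plant sharing one input, as in the control of the Liouville equation [11]. A CLF on the lifted space must therefore stabilize all ensembles. We add a weak source of new copies and show that the closed loop has a steady state, at which the input is constant. Perturbing a stable loop to obtain an equilibrium is the idea behind Brockett's condition [12], and reading stability from a steady density is the idea behind Rantzer's criterion [13]. Here the source is placed where the current input performs badly. This gives uniform exponential stability, whereas a density gives convergence almost everywhere.

Section II introduces the models and ensembles, and Section III states the problem. Section IV contains the results and examples marking their limits. Section V concludes.

## II. Koopman Operator Background

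*Notation.* Vector norms are Euclidean, and matrix norms are induced unless marked $F$ for Frobenius. The symbols $D\varphi$ and $D^2\varphi$ denote derivatives. Linear functionals act componentwise on vector-valued functions.

Consider the plant

$$\dot x=f_u(x):=f(x)+\sum_{i=1}^m u_i g_i(x),\qquad x\in\mathbb R^n,\quad u\in U. \tag{1}$$

The set $U\subseteq\mathbb R^m$ is nonempty and convex, possibly all of $\mathbb R^m$. The vector fields are $C^\infty$ and satisfy $f(0)=g_i(0)=0$, which is the situation that a homogeneous model describes. We write $J(u)=Df_u(0)$.

Fix a compact set $X\ni0$ that is forward invariant under every constant $u\in U$. **The choice $X=\{0\}$ is always allowed**, and it yields local statements with no invariance hypothesis. We cut off the vector fields outside a neighborhood of $X$, so that the flow $F_u^t$ is globally defined. The Koopman operator is $\varphi\mapsto\varphi\circ F_u^t$.

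A dictionary is a $C^3$ map $\Phi:\mathbb R^n\to\mathbb R^N$ with $\Phi(0)=0$. A bilinear model for $z=\Phi(x)$ is

$$\dot z=A(u)z,\qquad A(u)=A+\sum_{i=1}^m u_iB_i. \tag{2}$$

Its residual is $r_u(x)=D\Phi(x)f_u(x)-A(u)\Phi(x)$. We make no assumption on how the matrices were obtained.

Let $\mathcal F=\{\varphi\in C^2(\mathbb R^n):\varphi(0)=0\}$. For $v\in\mathbb R^n$ and $x\in X\setminus\{0\}$, define the functionals

$$d_v(\varphi)=D\varphi(0)v,\qquad d_v^2(\varphi)=\tfrac12D^2\varphi(0)[v,v],\qquad \nu_x(\varphi)=\frac{\varphi(x)-D\varphi(0)x}{\|x\|^2}. \tag{3}$$

Let $\mathcal M$ be the closed convex cone they generate, in the topology of pointwise convergence on $\mathcal F$. We call its elements *ensembles*. The cone contains each evaluation $\mathrm{ev}_x=\|x\|^2\nu_x+d_x$. If $X$ is a neighborhood of the origin, then $\mathcal M$ is simply the closure of the finite nonnegative combinations of evaluations, because

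$$d_v=\lim_{t\downarrow0}\frac{\mathrm{ev}_{tv}}t,\qquad d_v^2=\lim_{t\downarrow0}\frac{\mathrm{ev}_{tv}+\mathrm{ev}_{-tv}}{2t^2}. \tag{4}$$

Ensembles evolve by $(P_u^t\mu)(\varphi)=\mu(\varphi\circ F_u^t)$. The lifted state of an ensemble is $z_\mu=\mu(\Phi)$, and we set $K=\{z_\mu:\mu\in\mathcal M\}$.

## III. Problem Formulation

We first quantify what a constant input achieves on the plant.

**Definition 1 (Decay rate).** For $u\in U$, let $\beta(u)$ be the supremum of all $\beta\in\mathbb R$ for which some $M$ satisfies

$$\|e^{tJ(u)}\|\le Me^{-\beta t},\qquad \|F_u^t(x)\|\le Me^{-\beta t}\|x\|\qquad(t\ge0,\ x\in X).$$

Thus $\beta(u)>0$ means that the origin is locally exponentially stable and attracts all of $X$ at a uniform exponential rate.

**Definition 2 (Ensemble error).** The error $\delta(u)$ is the least constant such that $\|\mu(r_u)\|\le\delta(u)\|z_\mu\|$ for all $\mu\in\mathcal M$.

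When $X$ is a neighborhood of the origin, this condition reads

$$\Big\|\sum_ja_jr_u(x_j)\Big\|\le\delta(u)\Big\|\sum_ja_j\Phi(x_j)\Big\|\qquad(a_j\ge0,\ x_j\in X).$$

It is a proportional error bound as in [2], [3], imposed on combinations as well as on single points. If the dictionary is invariant, with true matrices $A_*(u)$, then $\delta(u)\le\|A_*(u)-A(u)\|$, the usual estimation error. Lemma 2 bounds $\delta$ in general.

**Definition 3 (Control Lyapunov function).** Let $V$ be continuous near $0\in\mathbb R^N$ and locally Lipschitz away from $0$, with $V(0)=0$. Given a margin $\rho(u)\ge0$, put

$$H(z,u)=\max_{p\in\partial V(z)}\ \max_{\|w\|\le\rho(u)\|z\|}p^\top\big(A(u)z+w\big),$$

where $\partial V$ is Clarke's generalized gradient [14]. We call $V$ a *CLF on $S\subseteq\mathbb R^N$ with margin $\rho$* if

$$V(z)>0,\qquad\inf_{u\in U}H(z,u)<0$$

for all sufficiently small $z\in S\setminus\{0\}$.

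For a $C^1$ function, $\partial V=\{\nabla V\}$. For a convex function, such as a polyhedral one, $H$ is the worst-case directional derivative. Taking $S=\mathbb R^N$ and $\rho=0$ gives the usual local CLF. Shrinking $S$ or lowering $\rho$ weakens the requirement.

Our objective is to determine which plants have a model with a CLF of margin $\delta$. We need one condition on the dictionary.

**Assumption 1.** The matrix $D\Phi(0)$ has rank $n$. Some function $h=\ell^\top\Phi$ satisfies $Dh(0)=0$, $D^2h(0)\succ0$, and $h>0$ on $X\setminus\{0\}$.

This holds if the dictionary spans the components of

$$\psi(x)=(x,\|x\|^2),$$

as the monomials of degrees $1,\dots,d$ do for $d\ge2$. It also holds if the span approximates $\psi$ sufficiently well in $C^2$ on a ball containing $X$. In that case the approximants of the $x_i$ can be used to cancel the gradient at $0$ of the approximant of $\|x\|^2$.

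## IV. Constant Control as a Necessary and Sufficient Condition

Section IV-A shows that the lifted state bounds the whole ensemble. Section IV-B turns a CLF into a sampled feedback that tolerates a source of new copies, and Section IV-C extracts a constant input from a fixed point. The remaining subsections treat exact models, the converse, weaker certificates, and sharpness.

### A. Lifted States of Ensembles

Write $\mu(\psi)=(\bar x(\mu),s(\mu))$ for the first and second moments of an ensemble, and put $|\mu|=\|\mu(\psi)\|$. Define

$$\mathcal M_a=\{\mu\in\mathcal M:|\mu|\le a\},\qquad \mathcal N=\{\nu\in\mathcal M:\bar x(\nu)=0,\ s(\nu)=1\}.$$

The set $\mathcal N$ is convex. It contains every $\nu_x$ and every $d_v^2$ with $\|v\|=1$. Let $q(\varphi)$ be the supremum of $\|\nu(\varphi)\|$ over these two families, and set

$$[\varphi]=\big(\|D\varphi(0)\|^2+q(\varphi)^2\big)^{1/2}.$$

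Fix a closed ball $\mathbb B\supseteq X$ centered at $0$. By Taylor's formula, $[\varphi]$ is bounded by a multiple of the $C^2(\mathbb B)$ norm.

**Lemma 1.** *The following statements hold.*

*(a) Every $\mu\in\mathcal M$ satisfies $s(\mu)\ge0$ and*

$$\|\mu(\varphi)-D\varphi(0)\bar x(\mu)\|\le q(\varphi)s(\mu),\qquad \|\mu(\varphi)\|\le[\varphi]\,|\mu|. \tag{5}$$

*(b) Each $\mathcal M_a$ is affinely homeomorphic to a compact convex subset of the sequence space $\ell^2$.*

*(c) For $u\in U$ and $t\ge0$, we have $P_u^t\mathcal M\subseteq\mathcal M$. The map $(u,\mu)\mapsto P_u^t\mu$ is continuous on $U\times\mathcal M_a$. For $\varphi\in\mathcal F\cap C^3$,*

$$\tfrac{d}{dt}(P_u^t\mu)(\varphi)=(P_u^t\mu)(D\varphi\,f_u). \tag{6}$$

*Proof.* (a) The inequality $s\ge0$ and the first inequality in (5) hold for the generators (3). They are preserved by nonnegative combinations and limits. The second inequality in (5) follows by Cauchy–Schwarz.

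(b) By (5) and Tychonoff's theorem, $\mathcal M_a$ is compact. List the nonconstant monomials as $p_1,p_2,\dots$, scaled so that $[p_k]\le2^{-k}$. By (5), the linear map $\mu\mapsto(\mu(p_k))_k$ is continuous from $\mathcal M_a$ to $\ell^2$. It is injective because the span of the $p_k$ is dense in $\mathcal F$ for the $C^2(\mathbb B)$ norm. A continuous injection of a compact space into $\ell^2$ is a homeomorphism onto its image.

(c) With $G=e^{tJ(u)}$, the chain rule gives

$$P_u^t\mathrm{ev}_x=\mathrm{ev}_{F_u^t(x)},\qquad P_u^td_v=d_{Gv},\qquad P_u^td_v^2=d_{Gv}^2+d_{\frac12D^2F_u^t(0)[v,v]}.$$

Since $X$ is forward invariant and $-d_v=d_{-v}$, all generators are mapped into $\mathcal M$. Linearity and continuity of $P_u^t$ give invariance. Joint continuity follows from

$$|\mu'(\varphi\circ F_{u'}^t)-\mu(\varphi\circ F_u^t)|\le a\,[\varphi\circ F_{u'}^t-\varphi\circ F_u^t]+|(\mu'-\mu)(\varphi\circ F_u^t)|$$

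and smooth dependence of the flow on $u$. Finally,

$$\varphi\circ F_u^t-\varphi=\int_0^t(D\varphi\,f_u)\circ F_u^{t'}\,dt',$$

and the integrand is continuous with values in $C^2(\mathbb B)$. Applying $\mu$ proves (6). ∎

The same formulas give

$$s(P_u^td_v)=0,\qquad s(P_u^td_v^2)=\|e^{tJ(u)}v\|^2,\qquad s(P_u^t\nu_x)=\frac{\|F_u^t(x)\|^2}{\|x\|^2}. \tag{7}$$

**Lemma 2.** *Under Assumption 1, there is a constant $\kappa$ such that*

$$|\mu|\le\kappa\|z_\mu\|\qquad(\mu\in\mathcal M). \tag{8}$$

*One may take $\kappa=1$ if the components of $\psi$ are entries of $\Phi$. The convex cone $K$ is closed. The function $\delta$ is convex and continuous, and $\delta(u)\le\kappa[r_u]$.*

*Proof.* By Assumption 1 and compactness, we can scale $\ell$ so that $\nu_x(h)\ge1$ and $d_v^2(h)\ge\|v\|^2$. Also $d_v(h)=0$. Hence

$$s(\mu)\le\mu(h)\le\|\ell\|\|z_\mu\|.$$

By (5), $\|D\Phi(0)\bar x(\mu)\|\le\|z_\mu\|+q(\Phi)s(\mu)$. Since $D\Phi(0)$ is injective, (8) follows. If $\psi$ is part of $\Phi$, then $\mu(\psi)$ is a subvector of $z_\mu$, so $\kappa=1$ works.

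By (8), the intersection of $K$ with a closed ball is a continuous image of a compact set. Thus $K$ is closed. Equations (5) and (8) give $\delta(u)\le\kappa[r_u]$. Finally, $\delta$ is a finite supremum of convex functions on $\mathbb R^m$, so it is convex and continuous. ∎

Pointwise error bounds also control $\delta$. Suppose that $\|r_u(x)\|\le c\|x\|$ on $X$. Suppose also that $X$ contains the ball of radius $a=\sqrt{c/L}$, and that $\|D^3r_u\|\le L$ on this ball. Then $\|Dr_u(0)\|\le c$, and $\|\nu_x(r_u)\|\le2c/a$ for $\|x\|\ge a$. Taylor's formula, applied at radius $a$ and then inside the ball, gives $q(r_u)\le2c/a+La/3$. Therefore

$$\delta(u)\le\kappa\big(c+3\sqrt{cL}\big).$$

### B. Sampled Descent with a Source

**Lemma 3.** *Let Assumption 1 hold, and let $V$ be a CLF on $K$ with margin $\delta+\gamma$, where $\gamma\ge0$. There exist radii $R>R_1>0$, numbers $\tau,\varepsilon>0$, an integer $j_0\ge1$, a polytope $U_0\subseteq U$ and a continuous map $k:\mathbb R^N\to U_0$ with the following property. Put $T_u=e^{\gamma\tau}P_u^\tau$. Every sequence*

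$$\mu_{j+1}=T_{k(z_{\mu_j})}\mu_j+\varepsilon\nu_j,\qquad\nu_j\in\mathcal N,\quad\mu_0\in\mathcal M,\quad\|z_{\mu_0}\|<R_1,$$

*satisfies $\|z_{\mu_j}\|\le R$ for all $j$, and $\|z_{\mu_j}\|\le R_1/2$ for $j\ge j_0$.*

*Proof.* Take $R$ so small that Definition 3 applies on the compact set $K_R=\{z\in K:\|z\|\le R\}$. Choose successively $c_1>0$, $R_1\in(0,R/2)$ and $c_0\in(0,c_1)$ so that, on $K_R$,

$$V\le c_1\Rightarrow\|z\|<R/2,\qquad \|z\|\le R_1\Rightarrow V\le c_1,\qquad V\le c_0\Rightarrow\|z\|\le R_1/2.$$

The set $\mathcal A=\{z\in K_R:c_0/2\le V(z)\le c_1\}$ is compact and excludes $0$.

The function $H$ is upper semicontinuous, and it is convex in $u$. Cover $\mathcal A$ by finitely many open sets $\{z:H(z,u^i)<0\}$ with $u^i\in U$, and let $U_0=\operatorname{conv}\{u^i\}$. Add the complement of $\mathcal A$ to this cover, with the value $u^1$. As in Artstein's argument [15], a partition of unity gives a continuous $k:\mathbb R^N\to U_0$ with $H(z,k(z))<0$ on $\mathcal A$.

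By compactness, there are $\sigma>0$ and $\eta\in(0,R/4)$ such that

$$H(z',k(z))<-2\sigma\qquad(z\in\mathcal A,\ \|z'-z\|\le\eta). \tag{9}$$

Decrease $\eta$ so that $V$ varies by at most $c_0/4$ between points of $K_R$ at distance at most $\eta$. Let $\Lambda=\max_{U_0}(\|A(u)\|+\delta(u)+\gamma)$, and choose $\tau>0$ with $R(e^{\Lambda\tau}-1)\le\eta$.

Now let $z_\mu\in K_R$ with $V(z_\mu)\le c_1$. Put $u=k(z_\mu)$ and $z(t)=e^{\gamma t}(P_u^t\mu)(\Phi)$. This curve stays in $K$. By (6) and Definition 2,

$$\dot z=A(u)z+w,\qquad w=\gamma z+e^{\gamma t}(P_u^t\mu)(r_u),\qquad\|w\|\le(\delta(u)+\gamma)\|z\|.$$

Hence $\|z(t)-z_\mu\|\le\eta$ on $[0,\tau]$, and $\|z(\tau)\|\le3R/4$. If $z_\mu\in\mathcal A$, then (9) and the chain rule for Lipschitz functions [14] give $V(z(\tau))\le V(z_\mu)-2\sigma\tau$. Otherwise, $V(z(\tau))\le3c_0/4$.

Adding $\varepsilon\nu$ with $\nu\in\mathcal N$ moves the lifted state within $K$ by at most $\varepsilon q(\Phi)$. Choose $\varepsilon$ so that this distance is at most $R/4$ and changes $V$ on $K_R$ by at most $\min\{\sigma\tau,c_0/4\}$. By induction, $z_{\mu_j}\in K_R$ and

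$$V(z_{\mu_{j+1}})\le\max\{V(z_{\mu_j})-\sigma\tau,\ c_0\}.$$

The claim follows with $j_0=\lceil c_1/(\sigma\tau)\rceil$. ∎

### C. Constant Control

The sublevel sets of $V$ need not be convex, so we use an asymptotic fixed point theorem.

**Lemma 4 (Horn [16, Theorem 6]).** *Let $S_0\subseteq S_1\subseteq S_2$ be nonempty convex subsets of a Banach space, with $S_0,S_2$ compact and $S_1$ open relative to $S_2$. Let $\mathcal T$ be a continuous map from $S_2$ into that space. Suppose that, for some integer $j_0\ge1$, we have $\mathcal T^j(S_1)\subseteq S_2$ for $1\le j<j_0$ and $\mathcal T^j(S_1)\subseteq S_0$ for $j_0\le j<2j_0$. Then $\mathcal T$ has a fixed point in $S_0$.*

We can now prove the main result.

**Theorem 1.** *Let Assumption 1 hold and let $\gamma\ge0$. Suppose that the model (2) has a CLF with margin $\delta+\gamma$ on $\mathbb R^N$, or merely on $K$. Then some constant input $u^*\in U$ satisfies*

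$$\beta(u^*)>\gamma/2.$$

*In particular, $J(u^*)$ is Hurwitz and $u^*$ exponentially stabilizes the plant (1) on all of $X$.*

*Proof.* Take the objects of Lemma 3 and fix $M>\max\{1,\kappa R/\varepsilon\}$. We claim that some $u^*\in U_0$ satisfies

$$\sum_{j=0}^\infty s(T_{u^*}^j\nu)\le M\qquad\text{for all }\nu\in\mathcal N. \tag{10}$$

*Step 1: choice of the source.* Suppose that the claim is false. For each $u\in U_0$, there are then $\nu^u\in\mathcal N$ and an integer $L_u$ with

$$\sum_{j<L_u}s(T_u^j\nu^u)>M.$$

By Lemma 1(c), this inequality persists, with the same $\nu^u$ and $L_u$, for all inputs in a neighborhood of $u$. Choose a finite subcover of $U_0$, with centers $u^i$ and a subordinate partition of unity $\chi_i$. Put

$$\nu(u)=\sum_i\chi_i(u)\nu^{u^i}\in\mathcal N,\qquad L=\max_iL_{u^i}.$$

The terms of the sum are nonnegative and linear in the ensemble. Therefore

$$\sum_{j<L}s\big(T_u^j\nu(u)\big)>M\qquad\text{for all }u\in U_0. \tag{11}$$

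*Step 2: a steady state.* Define

$$\mathcal T(\mu)=T_{k(z_\mu)}\mu+\varepsilon\,\nu(k(z_\mu)).$$

Let $S_0$, $S_1$ and $S_2$ consist of the ensembles with $\|z_\mu\|\le R_1/2$, $\|z_\mu\|<R_1$ and $\|z_\mu\|\le R$, respectively. These sets are convex, and $S_1$ is open in $S_2$. By (8), $S_0$ and $S_2$ are compact.

The map $\mathcal T$ is continuous on $S_2$, so the compact set $S_2\cup\mathcal T(S_2)$ lies in some $\mathcal M_a$. We identify $\mathcal M_a$ with a subset of $\ell^2$ by Lemma 1(b). Lemma 3 supplies the remaining hypotheses of Lemma 4. Hence $\mathcal T$ has a fixed point $\mu\in S_0$.

With $u=k(z_\mu)$, the fixed point equation is $\mu=T_u\mu+\varepsilon\nu(u)$. Iterating it gives

$$\mu=T_u^L\mu+\varepsilon\sum_{j<L}T_u^j\nu(u).$$

By (11), $s(\mu)>\varepsilon M>\kappa R$. By (8), $s(\mu)\le\kappa R$. This contradiction proves (10).

*Step 3: the rate.* We use Datko's argument [17]. For $x\in X$, put

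$$W(x)=\sum_{j\ge0}e^{\gamma\tau j}\|F_{u^*}^{j\tau}(x)\|^2.$$

Equations (7) and (10) give $\|x\|^2\le W(x)\le M\|x\|^2$. Thus

$$e^{\gamma\tau}W(F_{u^*}^\tau(x))=W(x)-\|x\|^2\le(1-1/M)W(x),$$

and consequently

$$\|F_{u^*}^{j\tau}(x)\|^2\le M(1-1/M)^je^{-\gamma\tau j}\|x\|^2.$$

Using $d_v^2$ in place of $\nu_x$ gives the same estimate for the linear flow $e^{tJ(u^*)}$ on $\mathbb R^n$. Between sampling times, both flows increase the norm by at most a fixed factor. Hence

$$\beta(u^*)\ge\frac\gamma2-\frac{\log(1-1/M)}{2\tau}>\frac\gamma2.\qquad∎$$

The CLF is only local, yet the conclusion covers all of $X$. This is because a distant state with a small weight has a small lifted state. For a plant that needs feedback, Theorem 1 says that no CLF of any model satisfying Assumption 1 can tolerate that model's ensemble error, however small the error is.

Controller states do not change the conclusion. Suppose that $V(z,\xi)$ is a CLF on $K\times\mathbb R^p$ for (2) extended by $\dot\xi=v$, where $v$ is a free input and the disturbance acts on $z$ as before. The proof of Lemma 3 applies to $(z,\xi)$, with the update $\xi\mapsto\xi+\tau v$ and sufficiently small $\tau$. Lemma 4, applied in $\ell^2\times\mathbb R^p$, then produces the same fixed point equation for $\mu$.

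### D. Exact and Carleman Models

For two standard model classes, the margin disappears. The *Carleman model of order $d$* uses all monomials of degrees $1,\dots,d$ and discards the Taylor terms of $D\Phi f_u$ of degree above $d$.

**Corollary 1.** *Suppose that one of the following holds.*

- *The observables are analytic and linearly independent near $0$, Assumption 1 holds for $X=\{0\}$, and $r_u$ vanishes near $0$ for all $u\in U$.*
- *The model (2) is the Carleman model of some order $d\ge2$.*

*Then, for any number of inputs, the following are equivalent.*

1. *A bounded feedback with values in $U$, continuous away from $0$, makes (2) locally asymptotically stable.*
2. *The model has a CLF on $\mathbb R^N$ with margin zero.*
3. *The model has a global quadratic CLF.*
4. *$A(u)$ is Hurwitz for some $u\in U$.*
5. *$J(u)$ is Hurwitz for some $u\in U$.*

*Proof.* The implications 4 ⇒ 3 ⇒ 2 and 4 ⇒ 1 are standard. Under statement 1, the closed-loop vector field is continuous, including at $0$. Kurzweil's theorem [18] provides a smooth strict local Lyapunov function for an asymptotically stable equilibrium of a continuous vector field. This gives 1 ⇒ 2.

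In both model classes, $Dr_u(0)=0$ and $D^2r_u(0)=0$. Thus $\delta=0$ on $U$ for $X=\{0\}$, and Theorem 1 gives 2 ⇒ 5.

Finally, let $J(u)$ be Hurwitz. In the first class, $e^{tA(u)}\Phi(x)=\Phi(F_u^t(x))\to0$ for all small $x$. These vectors $\Phi(x)$ span $\mathbb R^N$, so $A(u)$ is Hurwitz. In the second class, $A(u)$ is block triangular with respect to degree. The eigenvalues of its $j$th diagonal block are sums of $j$ eigenvalues of $J(u)$. This proves 5 ⇒ 4. ∎

For these models, the conclusion of [1, Theorem 1] therefore holds without semidefinite exactness and without the restriction to quadratic CLFs.

### E. A Converse with Quadratic CLFs

We next show that the condition of Theorem 1 is also sufficient. The construction uses delay observables, as in [19].

**Theorem 2.** *Let $\beta(u^*)>\gamma\ge0$ and $\varepsilon>0$. There are a dictionary containing $\psi$ and a model (2) with $\delta(u)\le\varepsilon(1+\|u\|)$ for all $u$, such that $V(z)=\frac12\|z\|^2$ is a CLF on $\mathbb R^N$ with margin $\delta+\gamma$.*

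*Proof.* Fix $\gamma<\gamma'<\beta<\beta(u^*)$, and decrease $\varepsilon$ so that $\varepsilon(1+\|u^*\|)<\gamma'-\gamma$. We omit the subscript $u^*$ from $F^t$ and $P^t$, and write $\mathcal L\varphi=D\varphi\,f_{u^*}$. The constants $C$ below do not depend on the sampling step or the number of delays.

By (7), $s(P^t\mu)\le Ce^{-2\beta t}s(\mu)$ for all $\mu\in\mathcal M$. By (5) and (6), the first moment $y(t)=\bar x(P^t\mu)$ satisfies

$$\|\dot y-J(u^*)y\|\le q(f_{u^*})\,s(P^t\mu).$$

Variation of constants gives $|P^t\mu|\le Ce^{-\beta t}|\mu|$. The functionals that define $[\,\cdot\,]$ all have $|\mu|=1$, so

$$[\varphi\circ F^t]\le Ce^{-\beta t}[\varphi]. \tag{12}$$

For small $\tau>0$ and an integer $L$, set

$$\lambda=(1-\gamma'\tau)^{-1},\qquad \Phi_0=(\lambda^j\psi\circ F^{j\tau})_{j=0}^L,\qquad A_0=\tau^{-1}(\lambda^{-1}\Sigma-I).$$

Here $\Sigma$ is the block shift $(y_0,\dots,y_L)\mapsto(y_1,\dots,y_L,0)$. Since $\|\Sigma\|\le1$, we have $y^\top A_0y\le-\gamma'\|y\|^2$.

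The $j$th block of $r^0=\mathcal L\Phi_0-A_0\Phi_0$ is $\lambda^j\zeta\circ F^{j\tau}$, where

$$\zeta=\mathcal L\psi-\frac{\psi\circ F^\tau-\psi}\tau=-\frac1\tau\int_0^\tau(\tau-t)(\mathcal L^2\psi)\circ F^t\,dt.$$

The last block has the additional term $\tau^{-1}\lambda^L\psi\circ F^{(L+1)\tau}$. We have $[\zeta]\le C\tau$. For small $\tau$, we also have $\lambda e^{-\beta\tau}\le e^{-a\tau}$ with $a=(\beta-\gamma')/2$. The squared seminorm of a stacked map is at most the sum of the squared seminorms of its blocks. Hence (12) gives

$$[r^0]\le C\tau\Big(\sum_{j\ge0}e^{-2aj\tau}\Big)^{1/2}+\frac C\tau e^{-aL\tau}\le C\sqrt\tau+\frac C\tau e^{-aL\tau}.$$

Choose $\tau$ and then $L$ so that $[r^0]\le\varepsilon/2$.

To model the other inputs, append the observables $\Phi_i=\theta\,D\Phi_0\,g_i$ for $i=1,\dots,m$, and use

$$\dot z_0=A_0z_0+\theta^{-1}\sum_i(u_i-u_i^*)z_i,\qquad\dot z_i=-\gamma'z_i.$$

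The residual of the first block is $r^0$ for every $u$. The remaining residuals have seminorm $O(\theta(1+\|u\|))$. Since $\kappa=1$, a small $\theta>0$ gives the stated bound on $\delta$. Finally,

$$H(z,u^*)\le(-\gamma'+\delta(u^*)+\gamma)\|z\|^2<0\qquad(z\ne0).\qquad∎$$

Theorems 1 and 2 together settle the problem of Section III.

**Corollary 2.** *For the plant (1), the following are equivalent.*

1. *Some model satisfying Assumption 1 has a CLF on $\mathbb R^N$ with margin $\delta$.*
2. *Some such model has a quadratic CLF on $\mathbb R^N$ with margin $\delta$.*
3. *Some constant input has $\beta(u)>0$.*

### F. Convex Constraints and Uniform Error Bounds

One might try to avoid Theorem 1 by requiring descent only on a convex set containing the true lifted states. With bounded inputs and a strict margin, even the smallest such set is too large.

**Corollary 3.** *Let Assumption 1 hold, let $X$ be a neighborhood of $0$, and let $U$ be compact. Suppose that $V$ is a CLF on $\mathcal C=\operatorname{conv}\Phi(X)$ with margin $\delta+\gamma$, where $\gamma>0$. Then, for every $\gamma'\in[0,\gamma)$, some $u\in U$ has $\beta(u)>\gamma'/2$.*

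*Proof.* We map $K$ locally into $\mathcal C$ by a map tangent to the identity. As $t\downarrow0$, the sets $\mathcal C/(2t)$ increase. By (4), their union is dense in $K$. The function

$$\eta(t)=\max_{z\in K,\ \|z\|\le1}\operatorname{dist}\big(z,\mathcal C/(2t)\big)$$

is continuous and nondecreasing, and it tends to zero as $t\downarrow0$ by Dini's theorem.

Within its span, $\mathcal C$ contains a closed ball with some center $b$ and radius $a>0$. Put

$$\omega(t)=\frac1a\int_t^{2t}\eta(t')\,dt',\qquad\Theta(z)=z+\omega(\|z\|)\,b.$$

Then $\Theta$ is $C^1$, with $\Theta(0)=0$ and $D\Theta(0)=I$.

A point $z\in K$ of norm $t$ can be written as $z=c/2+y$, where $c\in\mathcal C$, $y\in\operatorname{span}\mathcal C$ and $\|y\|\le t\eta(t)\le a\omega(t)$. Thus $\Theta(z)\in\frac12\mathcal C+\omega(t)\mathcal C$. For small $t$, this set lies in $\mathcal C$, because $0\in\mathcal C$.

If $\|w\|\le(\delta(u)+\gamma')\|z\|$, then

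$$D\Theta(z)(A(u)z+w)=A(u)\Theta(z)+w',\qquad\|w'\|\le(\delta(u)+\gamma'+o(1))\|\Theta(z)\|$$

as $z\to0$, uniformly in $u\in U$. Also $\partial(V\circ\Theta)(z)\subseteq D\Theta(z)^\top\partial V(\Theta(z))$ by [14]. Hence $V\circ\Theta$ is a CLF on $K$ with margin $\delta+\gamma'$, and Theorem 1 applies. ∎

A weaker conclusion survives when only a pointwise error bound is tolerated. In the next statement, we drop Assumption 1, the invariance of $X$, and the conditions $f(0)=g_i(0)=0$ and $\Phi(0)=0$. The dictionary may thus contain a constant, which allows additive inputs.

**Theorem 3.** *Let $X$ be compact, $\Phi\in C^1$, $h=\ell^\top\Phi$ and $\epsilon(u)=\max_X\|r_u\|$. For $\alpha\in\mathbb R$, put $\mathcal C_\alpha=\{z\in\operatorname{conv}\Phi(X):\ell^\top z\ge\alpha\}$. Suppose that a $C^1$ function $V$ satisfies*

$$\inf_{u\in U}\big\{\nabla V(z)^\top A(u)z+\epsilon(u)\|\nabla V(z)\|\big\}<0\qquad(z\in\mathcal C_\alpha). \tag{13}$$

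*Then there is a constant input under which every solution of (1) that remains in $X$ satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^Th(x(t))\,dt<\alpha.$$

*Proof.* Suppose that every $u\in U$ admits a solution in $X$ that violates the conclusion. Its averages $\bar z_T=T^{-1}\int_0^T\Phi(x(t))\,dt$ satisfy

$$A(u)\bar z_T=\frac{\Phi(x(T))-\Phi(x(0))}T-\frac1T\int_0^Tr_u(x(t))\,dt.$$

A suitable limit point therefore lies in

$$Z(u)=\{z\in\mathcal C_\alpha:\|A(u)z\|\le\epsilon(u)\}.$$

Thus $Z$ has nonempty compact convex values and a closed graph.

The expression in (13) is convex in $u$. As in Lemma 3, a continuous feedback $k$ makes it negative on $\mathcal C_\alpha$. Kakutani's fixed point theorem gives a point $z\in Z(k(z))$. At that point the expression is nonnegative by Cauchy–Schwarz, a contradiction. ∎

### G. Limits of the Result

**Example 1 (The hypotheses).** Take $n=3$, $U=\mathbb R^4$ and $\dot x=J(u)x$, where

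$$J(u)=J_0+\sum_{i=1}^4u_iJ_i=\begin{pmatrix}1+u_1&u_2&u_3\\u_2&1-u_1&u_4\\u_3&u_4&-3\end{pmatrix}.$$

This matrix is symmetric, and its first two diagonal entries sum to $2$. It is therefore never Hurwitz.

*The positive definite observable is needed.* All four forms $x^\top J_ix$, $i\ge1$, vanish only when $x_1=x_2=0$, and there $x^\top J_0x=-3x_3^2$. Hence the exact model with $\Phi(x)=x$ has the CLF $\frac12\|x\|^2$. By Corollary 1, the equally exact monomial models of orders $d\ge2$ have no CLF on $\mathbb R^N$. Enlarging the dictionary destroys every such CLF without introducing any error.

*The margin is needed for inexact models.* Take $\Phi=\psi$, and give the last coordinate the incorrect dynamics $\dot z_4=-z_4$. Then $\frac12\|z\|^2$ is a CLF with margin zero.

*Certificates on the lifted manifold are not excluded.* For $\Phi(x)=(x,xx^\top)$ with the Frobenius norm, $\frac12\|\Phi(x)\|^2=\frac12(\|x\|^2+\|x\|^4)$. Thus $\frac12\|z\|^2$ is a CLF on the nonconvex set $\Phi(\mathbb R^3)$.

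*The obstruction is not a loss of asymptotic controllability.* The commutators of $J_2,J_3,J_4$ span the skew-symmetric matrices. The group generated by the matrices $e^{sJ_i}$, $i\ge1$, therefore contains a cyclic permutation matrix $\Pi$. Each $e^{sJ_i}$ is the limit, as $t\downarrow0$, of the transition matrices $e^{tJ_0+sJ_i}$. Hence

$$(\Pi e^{J_0})^3=e^{-1}I$$

is a limit of transition matrices of piecewise constant inputs. One of these matrices has norm below one. Repeating its input periodically stabilizes the plant and every monomial model. Theorem 1 thus does not extend to arbitrary time-varying control laws.

For models with $\delta=0$ under Assumption 1, such laws still cannot stabilize a plant that open-loop inputs cannot. Start from $\mu=\sum_id_{v_i}^2$, where $(v_i)$ is an orthonormal basis, and apply any piecewise constant input. By (6)–(8), the model solution from $z_\mu$ satisfies $\|G(t)\|_F^2\le\kappa\|z(t)\|$, where $G$ is the transition matrix of the linearized plant. If $z(t)\to0$, then $\|G(T)\|<1$ for some $T$. Repeating the input on $[0,T]$ then stabilizes the plant locally. This parallels a result for positive switched systems [20].

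**Example 2 (The factor $1/2$).** Let

$$\dot x=-(I+S)x,\qquad S\in U=\{S\succeq0:\operatorname{trace}S=1\},$$

and let $X$ be the unit ball. The dictionary $\Phi(x)=(x,xx^\top)$, with the Frobenius norm on symmetric matrices, gives an exact model with state $z=(y,Y)$.

Take $V=\frac12\|z\|^2$ and $S=yy^\top/\|y\|^2$, with $S$ arbitrary if $y=0$. Then

$$\dot V=-2\|y\|^2-2\|Y\|_F^2-2\operatorname{trace}(YSY)\le-2\|z\|^2.$$

So $V$ has every margin $\gamma<2$. However, $\beta(S)=1+\lambda_{\min}(S)\le1+1/n$ for every constant input. The factor $1/2$ in Theorem 1 cannot be replaced by a larger constant independent of $n$.

## V. Conclusion

Once a dictionary has full rank at the origin and spans a nondegenerate positive definite function, a homogeneous bilinear Koopman model describes ensembles as well as single states. A continuously differentiable or convex CLF that tolerates the ensemble error can then exist only if the plant needs no feedback. Every such plant has a model with a quadratic CLF, so a richer function class certifies no additional plants. For bounded inputs and a strict margin, convex constraints on the lifted state do not help either. Designs that impose descent only at true lifted states, such as [21], lie outside these results and offer a way around the obstruction.

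## References

[1] S. L. N. A. Hanna, N. Hoischen, S. Hirche, and A. Lederer, "On the existence of quadratic control Lyapunov functions for Koopman-operator based bilinear systems," arXiv:2604.09267, 2026.

[2] R. Strässer, K. Worthmann, I. Mezić, J. Berberich, M. Schaller, and F. Allgöwer, "An overview of Koopman-based control: From error bounds to closed-loop guarantees," arXiv:2509.02839, 2025.

[3] R. Strässer, M. Schaller, K. Worthmann, J. Berberich, and F. Allgöwer, "Koopman-based feedback design with stability guarantees," arXiv:2312.01441, 2023.

[4] B. Huang, X. Ma, and U. Vaidya, "Feedback stabilization using Koopman operator," in *Proc. IEEE Conf. Decision and Control*, 2018.

[5] A. Narasingam, S. H. Son, and J. S.-I. Kwon, "Data-driven feedback stabilisation of nonlinear systems: Koopman-based model predictive control," *Int. J. Control*, vol. 96, 2023.

[6] S. L. Brunton, B. W. Brunton, J. L. Proctor, and J. N. Kutz, "Koopman invariant subspaces and finite linear representations of nonlinear dynamical systems for control," *PLoS ONE*, vol. 11, 2016.

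[7] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537, 2026.

[8] J. Heeg and K. Worthmann, "Limitations of LTI Koopman modeling for nonlinear control systems," arXiv:2604.25290, 2026.

[9] N. Katayama and Y. Susuki, "On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems," arXiv:2611.20438, 2026.

[10] F. Blanchini, P. Colaneri, and M. E. Valcher, "Co-positive Lyapunov functions for the stabilization of positive switched systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[11] R. W. Brockett, "Notes on the control of the Liouville equation," in *Control of Partial Differential Equations*, Springer, 2012.

[12] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[13] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems & Control Letters*, vol. 42, 2001.

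[14] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[15] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Analysis*, vol. 7, 1983.

[16] W. A. Horn, "Some fixed point theorems for compact maps and flows in Banach spaces," *Trans. Amer. Math. Soc.*, vol. 149, 1970.

[17] R. Datko, "Extending a theorem of A. M. Liapunov to Hilbert space," *J. Math. Anal. Appl.*, vol. 32, 1970.

[18] J. Kurzweil, "On the inversion of Ljapunov's second theorem on stability of motion," *Amer. Math. Soc. Transl. Ser. 2*, vol. 24, 1963.

[19] H. Arbabi and I. Mezić, "Ergodic theory, dynamic mode decomposition, and computation of spectral properties of the Koopman operator," *SIAM J. Appl. Dyn. Syst.*, vol. 16, 2017.

[20] E. Fornasini and M. E. Valcher, "Stability and stabilizability criteria for discrete-time positive switched systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

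[21] J. Morris, X. Ye, and W. Tang, "Koopman modeling and stabilization of discrete-time nonlinear control systems: Bilinearity on a reproducing kernel Hilbert space," arXiv:2606.10344, 2026.
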